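\documentclass{amsart}
\usepackage[a4paper, left=3cm, right=3cm]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\def\E{{\mathbb E}}
\def\Pr{{\mathbb P}}
\newcommand{\Wno}{W_{\rm no}}
\newcommand{\Wtot}{W_{\rm tot}}
\newcommand{\Wall}{W_{\rm all}}
\newcommand{\ind}{\mathbf 1}

\begin{document}

\title[The cost of partial information]{A sharp bound on the cost of partial information in tandem networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Customers arrive according to a Poisson process at a series of exponential single server queues. Those who join get a fixed reward and pay $C$ per unit of sojourn time. If they are told only the total number of customers in the network, a constant entrance fee makes the best pure threshold strategy an equilibrium. Let $W$ be its welfare rate. We show that no admission policy, even with complete knowledge of the state, achieves more than $W+2\sqrt{CW}$, whatever the number of nodes and the arrival and service rates. The bound is best possible for every value of $W$. For node dependent costs it holds with $C$ replaced by the total upward variation of the costs along the line.
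\end{abstract}


\maketitle

\section{Introduction}\label{sc:introduction}
A basic question in the economics of queues is how much it matters what the customers know. In the model of \cite{naor:1969} they see the queue before deciding whether to join, and in that of \cite{edelson:1975} they see nothing. For a single station the two cases were compared by \cite{hassin:1986}, optimal signals were found by \cite{lingenbrink:2019}, and the value of knowing the future was studied by \cite{spencer:2014}. Guarantees for simple pricing rules at a single station are given by \cite{bergquist:2026}. We refer to \cite{hassin:haviv:2003} for an introduction to the subject.

In a network the state is a vector, and usually only a summary of it is announced. \cite{dauria:kanta:2015} considered two queues in tandem whose customers are told the total number of users inside, and proved that a pure threshold equilibrium exists. This was extended to any number of nodes by \cite{kim:kim:2016} and to overtaking-free networks by \cite{barbato:2024}. These works describe how customers react to the summary, and they leave open how much is lost by using it. The same question arises in manufacturing, where a threshold on the total population is the CONWIP rule of \cite{spearman:1990}. The difficulty lies in the benchmark. The optimal policy under complete information is known to have monotonicity properties, see \cite{ghoneim:1985} for two nodes, but computing it requires a dynamic program with one dimension for each node.

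We determine the worst case of this loss exactly, for exponential single server nodes. Suppose that waiting costs $C$ per unit of time at every node, and let $W$ be the welfare rate of the best threshold strategy. Then no policy achieves more than $W+2\sqrt{CW}$, and for each $W$ there are networks in which this value is approached. Neither the number of nodes nor the loads appear in the bound. In particular the total number of customers is an almost optimal signal whenever $W/C$ is large.

The result follows from an inequality on mean sojourn times. However the input of a tandem network is scheduled, if its rate is $\nu$ then the time it saves with respect to a Poisson input of rate $\theta<\nu$ is at most the mean waiting time of \emph{one} $M/M/1$ queue with arrival rate $\theta$ and service rate $\nu$. Arguing node by node would give one such term for each node, and a guarantee that does not improve as the line gets longer.

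We use the representation of queues in series by last passage times, see \cite{glynn:whitt:1991}. A Legendre transform like the one in Section \ref{sc:arbitrary} appears in \cite{baccelli:2000}, for infinitely long lines with a stationary input. The connection between last passage times and the Robinson--Schensted--Knuth correspondence is used as in \cite{johansson:2000} and \cite{dieker:warren:2009}. \cite{baslingker:2024} showed that such passage times have log-concave laws. The step that removes the number of nodes from our bound is the analogous property for the difference of two of them.

Section \ref{sc:model} describes the model. In Section \ref{sc:arbitrary} we bound the sojourn times under an arbitrary policy, and in Section \ref{sc:poisson} we compare this bound with a Poisson input. The main result and its sharpness are proved in Section \ref{sc:welfare}. Section \ref{sc:general} gives a version for random rewards and open Jackson networks, with a constant that depends on the branching of the network.

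\section{The model}\label{sc:model}
There are $J\geq1$ single server FIFO nodes in series, with infinite buffers, initially empty. The $n$-th service at node $j$ lasts $w_{n,j}$. These times are independent and exponential with rate $\mu_j$, and we put $\mu_*=\min_j\mu_j$. Customers arrive according to an independent Poisson process of rate $\lambda$. One who joins gets the reward $R$ and pays $C_j>0$ per unit of time spent at node $j$. We assume $R>\sum_jC_j/\mu_j$, since otherwise not even an empty network is worth joining.

A \emph{policy} is any way of selecting the customers who join. Let $A(t)$ be the number who have joined by time $t$, let $Q_j(t)$ be the number at node $j$, and let $Q=\sum_jQ_j$. The \emph{welfare} of the policy is
\begin{equation}\label{eq:welfare}
W=\limsup_{t\to\infty}\frac1t\Big(R\,A(t)-\int_0^t\sum_{j=1}^JC_j\,Q_j(s)\,ds\Big).
\end{equation}
Fees are transfers and do not enter \eqref{eq:welfare}. We compare three levels of information.

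With no information, customers join independently at some rate $\theta$. By Jackson's theorem the best welfare is
\begin{equation}\label{eq:Wno}
\Wno=\max_{0\le\theta\le\lambda,\ \theta<\mu_*}\theta\,\big(R-\Gamma(\theta)\big),
\qquad\text{where}\quad \Gamma(\theta)=\sum_{j=1}^J\frac{C_j}{\mu_j-\theta}.
\end{equation}
With partial information, customers are told $Q$. Under the \emph{$K$-strategy} they join if and only if $Q<K$. We write $W(K)$ for its welfare and $\Wtot=\sup_KW(K)$. Finally, $\Wall$ is the least constant that bounds almost surely the welfare of each policy.

Our main result is that
\[
\Wno\le\Wtot\le\Wall\le\Wno+2\sqrt{\bar C\,\Wno},
\qquad\text{where}\quad \bar C=C_1+\sum_{j=2}^J(C_j-C_{j-1})^+ .
\]

\begin{remark}
If all costs equal $C$ then $\bar C=C$. More generally $\bar C=\max_jC_j$ when the costs are monotone or unimodal along the line. This is always so for two nodes.
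\end{remark}

\begin{remark}
Every equilibrium, for any signals and any fees, is a policy. A policy may even depend on the future arrival times and on the whole array $(w_{n,j})$. In that case it matters that the service times are indexed by the order of service, so that rejecting a customer does not remove a long service from the array.
\end{remark}

\section{Mean sojourn times under an arbitrary policy}\label{sc:arbitrary}
A \emph{path} is a sequence of sites $(n,j)$ in which each step increases one coordinate by one. The \emph{last passage time} between two sites of an array is the largest sum of its entries along a path joining them, endpoints included. For $m\le n$ let $G(m,n)$ be the last passage time from $(m,1)$ to $(n,J)$ in the array $(w_{n,j})$, and let
\[
g_\ell=\E\,G(1,\ell),\qquad \ell\ge1 .
\]
Thus $g_\ell$ is the mean time that an empty network needs to serve a batch of $\ell$ customers.

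If the $n$-th customer joins at time $A_n=D_{n,0}$, she leaves node $j$ at time
\begin{equation}\label{eq:rec}
D_{n,j}=\max(D_{n-1,j},D_{n,j-1})+w_{n,j}.
\end{equation}
Iterating, she leaves the network at time
\begin{equation}\label{eq:lpp}
D_n=D_{n,J}=\max_{m\le n}\big(A_m+G(m,n)\big).
\end{equation}
The next lemma shows that at throughput $\nu$ the mean sojourn time is at least
\[
S(\nu)=\sup_{\ell\ge1}\Big(g_\ell-\frac{\ell-1}{\nu}\Big).
\]

\begin{lemma}\label{lm:arbitrary}
With probability one, the following holds simultaneously for all joining times $0\le A_1\le A_2\le\cdots$. Let $N(t)$ be the number of departures by time $t$. If $t_k\to\infty$ and $N(t_k)/t_k\to\nu>0$, then $\nu\le\mu_*$ and
\[
\liminf_{k\to\infty}\frac1{t_k}\int_0^{t_k}Q(s)\,ds\ \ge\ \nu\,S(\nu).
\]
\end{lemma}
\begin{proof}
By the ergodic theorem, almost surely the averages over $n$ of $w_{n,j}$ and of $G(n,n+\ell-1)$ converge to $1/\mu_j$ and $g_\ell$, for all $j$ and $\ell$. This event does not involve the joining times. Since $\sum_{n\le N(t)}w_{n,j}\le t$, we get $\nu\le\mu_j$ for each $j$.

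Fix $\ell$. Taking $m=n-\ell+1$ in \eqref{eq:lpp},
\[
\int_0^tQ(s)\,ds\ \ge\ \sum_{n=\ell}^{N(t)}(D_n-A_n)\ \ge\ \sum_{n=\ell}^{N(t)}G(n-\ell+1,n)-\sum_{n=\ell}^{N(t)}(A_n-A_{n-\ell+1}).
\]
The last sum counts each gap between consecutive joining times at most $\ell-1$ times, so it is at most $(\ell-1)t$. The lower limit is therefore at least $\nu g_\ell-(\ell-1)$.
\end{proof}

We will also need the growth rate of $g_\ell$. A path from $(1,1)$ to $(\ell,J)$ has $\ell+J-1$ sites and uses consecutive services at each node. Hence, by Doob's inequality,
\begin{equation}\label{eq:growth}
g_\ell\le\frac{\ell+J-1}{\mu_*}+2\sum_{j=1}^J\E\max_{k\le\ell}\Big|\sum_{n=1}^k\Big(w_{n,j}-\frac1{\mu_j}\Big)\Big|=\frac{\ell}{\mu_*}+O(\sqrt\ell\,)
\end{equation}
as $\ell\to\infty$ in a fixed network.

\section{Comparison with a Poisson input}\label{sc:poisson}
With a Poisson input of rate $\theta<\mu_*$ the stationary mean sojourn time is
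\[
T(\theta)=\sum_{j=1}^J\frac1{\mu_j-\theta}.
\]
To compare it with $S(\nu)$ we need the following property of last passage times.

\begin{lemma}\label{lm:logconcave}
Let $x_{i,j}$, $1\le i\le h$, $1\le j\le J$, with $h\ge2$, be independent exponential variables with rates $\alpha_i+\beta_j>0$. Let $L_i$ be the last passage time from $(1,1)$ to $(i,J)$ in this array. Then $L_h-L_{h-1}$ has a log-concave density.
\end{lemma}
\begin{proof}
For nonincreasing sequences $a,a'$ of nonnegative numbers with finitely many nonzero terms, write $|a|=\sum_ra_r$, and write $a\prec a'$ if $a'_1\ge a_1\ge a'_2\ge a_2\ge\cdots$. The Robinson--Schensted--Knuth correspondence \citep{knuth:1970} is a bijection from the $h\times J$ arrays of nonnegative integers onto the chains of integer sequences
\begin{equation}\label{eq:chain}
0=a^0\prec a^1\prec\cdots\prec a^h=b^J\succ\cdots\succ b^1\succ b^0=0 .
\end{equation}
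Under this bijection row $i$ has sum $|a^i|-|a^{i-1}|$, column $j$ has sum $|b^j|-|b^{j-1}|$, and $a^i_1$ is the last passage time from $(1,1)$ to $(i,J)$. See also \citet[Section 4]{dieker:warren:2009}.

In \eqref{eq:chain} only the first $\min(i,J)$ terms of $a^i$ and the first $\min(j,h)$ terms of $b^j$ can be nonzero. This leaves $hJ$ coordinates, in which the real chains form a convex polyhedral cone $\mathcal K$ with nonempty interior. On $\mathcal K$ the linear function
\[
\Lambda=\sum_{i=1}^h\alpha_i\big(|a^i|-|a^{i-1}|\big)+\sum_{j=1}^J\beta_j\big(|b^j|-|b^{j-1}|\big)
\]
is at least $(\min_i\alpha_i+\min_j\beta_j)\,|a^h|$, and $|a^h|$ bounds every coordinate.

For $\varepsilon>0$ the variables $\lfloor x_{i,j}/\varepsilon\rfloor$ are independent and geometric with ratios $e^{-\varepsilon(\alpha_i+\beta_j)}$. Multiply their chain by $\varepsilon$. The result has mass function proportional to $e^{-\Lambda}$ on $\mathcal K\cap\varepsilon\mathbb Z^{hJ}$. By convergence of Riemann sums, as $\varepsilon\to0$ its law tends to the one with density proportional to $e^{-\Lambda}\ind_{\mathcal K}$, and this density is log-concave. It follows that $L_h-L_{h-1}$ is distributed as the linear function $a^h_1-a^{h-1}_1$ of a vector with a log-concave density. Marginals of log-concave densities are log-concave \citep{prekopa:1973}, which proves the lemma.
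\end{proof}

Fix $0<\theta<\mu_*$ and consider the stationary network with Poisson input of rate $\theta$, seen from an arrival. Label this customer $1$, put $A_1=0$, and label the earlier ones $0,-1,\ldots$, so that \eqref{eq:lpp} holds with $m$ ranging over all integers up to $n$. Now let customers $2,3,\ldots$ all join at time $0$, right behind customer $1$, and put $d_\ell=\E D_\ell$. Thus $d_\ell$ is the mean time needed to serve a batch of $\ell$ customers that finds the network in steady state. Clearly
\begin{equation}\label{eq:d}
d_1=T(\theta)\qquad\text{and}\qquad d_\ell\le T(\theta)+g_\ell .
\end{equation}
A single probability controls both the increments of $d_\ell$ and its distance from $g_\ell$.

\begin{lemma}\label{lm:batch}
There are numbers $p_\ell\in(0,1)$, $\ell\ge1$, such that
\[
\theta\,(d_{\ell+1}-d_\ell)=p_\ell
\qquad\text{and}\qquad
\theta\,(d_\ell-g_\ell)\le\frac{p_\ell^2}{1-p_\ell}.
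\]
\end{lemma}
\begin{proof}
Define
\[
X=-A_0,\qquad U=\sup_{m\le0}\big(A_m-A_0+G(m,\ell)\big),\qquad Z=U-G(1,\ell).
\]
Then $Z>0$, and $X$ is exponential with rate $\theta$ and independent of $Z$. Put
\[
p_\ell=\Pr(X<Z)=1-\E e^{-\theta Z}.
\]
Among the terms of \eqref{eq:lpp} with $m\ge1$ the largest is the one with $m=1$. Therefore
\begin{equation}\label{eq:two}
D_\ell=\max\big(G(1,\ell),\,U-X\big)=U-\min(Z,X)=G(1,\ell)+(Z-X)^+ .
\end{equation}
For the same reason $D_{\ell+1}=\sup_{m\le1}(A_m-A_1+G(m,\ell+1))$, and shifting the labels by one shows that $D_{\ell+1}$ has the law of $U$. By \eqref{eq:two},
\[
d_{\ell+1}-d_\ell=\E\min(Z,X)=\frac{1-\E e^{-\theta Z}}{\theta}=\frac{p_\ell}\theta ,
\]
which is the first claim.

The sojourn times $S_1,\ldots,S_J$ of customer $0$ at the nodes are independent and exponential with rates $\mu_j-\theta$, see \citet[Section 2.2]{kelly:1979}. They are also independent of the service times of the later customers. By \eqref{eq:lpp}, $A_0+U$ is the time at which customer $\ell$ would leave if customers $1,\ldots,\ell$ joined at time $A_0$. Since customer $0$ leaves node $j$ at time $A_0+S_1+\cdots+S_j$, the recursion \eqref{eq:rec} shows that $U$ is the last passage time from $(0,1)$ to $(\ell,J)$ in the array where $w_{0,j}$ is replaced by $S_j$.

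Reverse the order of the rows and of the columns of this array. We obtain an array as in Lemma \ref{lm:logconcave}, with $h=\ell+1$, $\alpha_1=\cdots=\alpha_\ell=0$, $\alpha_{h}=-\theta$ and $\beta_j=\mu_{J+1-j}$, in which $L_h=U$ and $L_{h-1}=G(1,\ell)$. Hence $Z$ has a log-concave density.

By Pr\'ekopa's theorem the density of $Z-X$ is log-concave, and so is its tail $F(y)=\Pr(Z-X>y)$. That density equals $\theta\,\E[e^{-\theta(Z-y)};Z>y]$ and is continuous, so $F(0)=p_\ell$ and $F'(0)=-\theta(1-p_\ell)$. The concave function $\log F$ lies below its tangent at $0$, and \eqref{eq:two} gives
\[
d_\ell-g_\ell=\int_0^\infty F(y)\,dy\le\int_0^\infty p_\ell\,e^{-\theta(1-p_\ell)y/p_\ell}\,dy=\frac{p_\ell^2}{\theta(1-p_\ell)}. \qedhere
\]
\end{proof}

\begin{theorem}\label{thm:delay}
For any number of nodes, any service rates and $0<\theta<\nu\le\mu_*$,
\begin{equation}\label{eq:delay}
S(\nu)\ \ge\ T(\theta)-\frac{\theta}{\nu(\nu-\theta)}.
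\end{equation}
\end{theorem}
\begin{proof}
Suppose first that $\nu<\mu_*$, and let $\rho=\theta/\nu$. If $p_i>\rho$ for all $i$, Lemma \ref{lm:batch} gives $d_\ell\ge(\ell-1)/\nu$ for all $\ell$, which contradicts \eqref{eq:growth} and \eqref{eq:d}. So there is a first index $\ell$ with $p_\ell\le\rho$. For this index Lemma \ref{lm:batch} yields
\[
\theta g_\ell\ \ge\ \theta\,T(\theta)+\sum_{i<\ell}p_i-\frac{p_\ell^2}{1-p_\ell}\ \ge\ \theta\,T(\theta)+(\ell-1)\rho-\frac{\rho^2}{1-\rho}.
\]
Dividing by $\theta$ shows that $g_\ell-(\ell-1)/\nu$ is at least the right hand side of \eqref{eq:delay}. The case $\nu=\mu_*$ follows by letting $\nu\uparrow\mu_*$, because $S$ is nondecreasing.
\end{proof}

\begin{remark}
The last term in \eqref{eq:delay} is the mean waiting time, service excluded, in an $M/M/1$ queue with arrival rate $\theta$ and service rate $\nu$. For $J=1$ and $\nu=\mu_1$ equality holds for every $\theta$.
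\end{remark}

\section{Welfare of the threshold equilibrium}\label{sc:welfare}
We first check that $\Wtot$ is the welfare of an equilibrium, and that it is at least $\Wno$. The equilibrium part rests on the analysis of \cite{dauria:kanta:2015}, \cite{kim:kim:2016} and \cite{barbato:2024}, which we recall in the proof.

\begin{lemma}\label{lm:threshold}
There is a finite $K$ with $W(K)=\Wtot$, and a nonnegative constant fee under which the $K$-strategy is an equilibrium for customers who observe $Q$. Moreover $\Wno\le\Wtot$.
\end{lemma}
\begin{proof}
Under the $K$-strategy the stationary law $\pi_K$ is proportional to $u(x)=\prod_j(\lambda/\mu_j)^{x_j}$ on the states with $|x|\le K$. Given $|x|=k$, it is the law of the closed cyclic network with $k$ customers. The mean queue lengths $m_j(k)$ of that network are nondecreasing in $k$ and have sum $k$, see \cite{chen:yao:2001}. A joining customer is not affected by those behind her, so her passage is distributed as one cycle in the closed network with $k+1$ customers. By the arrival theorem her expected cost is
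\[
c(k)=\sum_{j=1}^JC_j\,\frac{1+m_j(k)}{\mu_j},
\]
which increases strictly to infinity. With $u_k=\sum_{|x|=k}u(x)$ we have
\[
W(K)=\lambda\sum_{k<K}u_k\big(R-c(k)\big)\Big/\sum_{k\le K}u_k .
\]
Here $W(1)>0$. If $W(K)>0$ and $c(K-1)>R$, then $W(K-1)>W(K)$. So the supremum is attained at some $K\ge1$ with $c(K-1)\le R$. Under the fee $R-c(K-1)$ the expected profit from joining is nonnegative for $k<K$ and negative for $k=K$, as required.

Let $0<\theta<\min(\lambda,\mu_*)$ and $q=\theta/\lambda$. When customers join independently at rate $\theta$, the stationary law is proportional to
\[
q^{|x|}u(x)=\sum_{K\ge0}(1-q)\,q^K\,u(x)\,\ind\{|x|\le K\},
\]
and is thus a mixture of the laws $\pi_K$. In all these systems the welfare is the stationary mean of the same function $R\mu_J\ind\{x_J>0\}-\sum_jC_jx_j$. Hence $\theta(R-\Gamma(\theta))\le\Wtot$, and $\Wno\le\Wtot$ follows by continuity.
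\end{proof}

Next we turn Theorem \ref{thm:delay} into a bound on the welfare.

\begin{lemma}\label{lm:welfare}
With probability one the following holds for every policy with $W>-\infty$. There is a limit point $\nu\le\min(\lambda,\mu_*)$ of $A(t)/t$ such that $W\le\nu R$ and
\begin{equation}\label{eq:W}
W\le\nu\,\big(R-\Gamma(\theta)\big)+\bar C\,\frac{\theta}{\nu-\theta}\qquad\text{for all }0<\theta<\nu .
\end{equation}
\end{lemma}
\begin{proof}
Choose $t_k\to\infty$ along which the upper limit in \eqref{eq:welfare} is attained and $A(t_k)/t_k$ converges to some $\nu\le\lambda$. Then $W\le\nu R$ and $\int_0^{t_k}Q(s)\,ds=O(t_k)$. We may assume $\nu>0$.

We claim that $Q(t_k)=o(t_k)$. Otherwise $Q(t_k)\ge\varepsilon t_k$ along a subsequence, for some $\varepsilon>0$. Take $0<\delta<\min(1,\varepsilon/(2\lambda))$. For large $k$ fewer than $\varepsilon t_k/2$ customers arrive during $[(1-\delta)t_k,t_k]$, so $Q\ge\varepsilon t_k/2$ on this interval. The integral is then at least $\delta\varepsilon t_k^2/2$, a contradiction. Hence the departure rate of every node tends to $\nu$ along $t_k$.

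A run $I$ of consecutive nodes is itself a tandem network, and Lemma \ref{lm:arbitrary} allows arbitrary joining times. So $\nu\le\mu_*$, and by Theorem \ref{thm:delay}
\begin{equation}\label{eq:run}
\liminf_{k\to\infty}\frac1{t_k}\int_0^{t_k}\sum_{j\in I}Q_j(s)\,ds\ \ge\ \sum_{j\in I}\frac{\nu}{\mu_j-\theta}-\frac\theta{\nu-\theta}.
\end{equation}
Let $c_I$ be the Lebesgue measure of the set of levels $z>0$ for which $I$ is a maximal run in $\{j:C_j>z\}$. Then $C_j=\sum_{I\ni j}c_I$. A maximal run starts at node $j$ exactly when $C_{j-1}\le z<C_j$, with $C_0=0$, so $\sum_Ic_I=\bar C$. Multiplying \eqref{eq:run} by $c_I$ and adding over $I$ gives \eqref{eq:W}.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
In the model of Section \ref{sc:model}, for any number of nodes and any rates and costs,
\begin{equation}\label{eq:main}
\Wno\le\Wtot\le\Wall\le\Wno+2\sqrt{\bar C\,\Wno}.
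\end{equation}
In particular
\begin{equation}\label{eq:tot}
\Wall\le\Wtot+2\sqrt{\bar C\,\Wtot}
\qquad\text{and}\qquad
\frac{\Wtot}{\Wall}\ge1-2\sqrt{\frac{\bar C}{\Wall}}.
\end{equation}
\end{theorem}
\begin{proof}
The first inequality in \eqref{eq:main} is in Lemma \ref{lm:threshold}, and the second holds because the $K$-strategy is a policy. For the third, consider a policy with $W>0$, so that $\nu>0$ in Lemma \ref{lm:welfare}. For $y>0$ the rate $\theta=\nu/(1+y)$ is admissible in \eqref{eq:Wno}, and \eqref{eq:W} becomes
\[
W\le(1+y)\,\theta\big(R-\Gamma(\theta)\big)+\frac{\bar C}y\le(1+y)\,\Wno+\frac{\bar C}{y}.
\]
Minimizing over $y$ proves \eqref{eq:main}, and \eqref{eq:tot} follows from it.
\end{proof}

For example, let $\mu_j=C_j=1$, $\lambda\ge1$ and $R=rJ$ with $r>1$. Then $\Wno=(\sqrt r-1)^2J$, and the threshold equilibrium loses at most the fraction $2/((\sqrt r-1)\sqrt J)$ of the optimal welfare.

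The last inequality in \eqref{eq:main} is sharp for a single node. If $\mu_1=C_1=1$ and $\lambda\to\infty$, then $\Wno=(\sqrt R-1)^2$ and $W(1)\to R-1=\Wno+2\sqrt{\Wno}$. In that example, however, $Q$ is the complete state. The next result shows that the bound in terms of $\Wtot$ is sharp too. The idea is to follow one slow node by many fast ones, which add almost no waiting but hold enough customers to make $Q$ uninformative.

\begin{theorem}\label{thm:sharp}
For every $v>0$ there is a sequence of tandem networks with all costs equal to $1$ along which $\Wtot\to v$ and $\Wall\to v+2\sqrt v$. The latter limit is achieved by policies that observe only whether the first node is empty.
\end{theorem}
\begin{proof}
For an integer $s\ge2$ let $M=s^2$ and $m=s^3$. Take a node of rate $1$ followed by $m$ nodes of rate $M$, with
\[
\lambda=s,\qquad R=R_0+m/M,\qquad R_0=(1+\sqrt v)^2 .
\]
As $s\to\infty$ we have $m/(M-1)-m/M\to0$ and $M/(m-1)\to0$. Note also that
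\begin{equation}\label{eq:mm1}
\max_{0\le r<1}\Big(R_0\,r-\frac r{1-r}\Big)=v .
\end{equation}
Using the maximizer as $\theta$ in \eqref{eq:Wno} gives $\liminf\Wtot\ge\liminf\Wno\ge v$.

Under the $K$-strategy the stationary throughput is $\Pr(Q_1>0)$, and $\E Q_j\ge\Pr(Q_1>0)/M$ for $j\ge2$. Therefore
\begin{equation}\label{eq:cond}
\Wtot\le\sup_{k\ge0}\E\big[R_0\ind\{Q_1>0\}-Q_1\,\big|\,Q=k\big].
\end{equation}
The conditional probability $f(n)$ that $Q_1=n$ is proportional to $M^n\binom{k-n+m-1}{m-1}$ for $0\le n\le k$. Thus $f(n+1)=r_nf(n)$, where
\[
r_n=\frac{M\,(k-n)^+}{(k-n)^++m-1}
\qquad\text{satisfies}\qquad
r_0-\frac{nM}{m-1}\le r_n\le r_0 .
\]
Let $k$ depend on $s$ in any way, and pass to a subsequence along which $r_0\to r\in[0,\infty]$. Then $r_n\to r$ for each $n$. If $r<1$, dominated convergence shows that $f$ tends to the geometric law with ratio $r$ and that the means converge. The conditional expectation in \eqref{eq:cond} then tends to $R_0r-r/(1-r)$. If $r\ge1$, then $f(n)\to0$ for each $n$ and the conditional expectation tends to $-\infty$. By \eqref{eq:mm1} we get $\limsup\Wtot\le v$.

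Now admit a customer if and only if node $1$ is empty. The gaps between departures from node $1$ are independent, and each is the sum of two independent exponential times with rates $\lambda$ and $1$. By \eqref{eq:lpp} the sojourn times in the remaining nodes are nonincreasing functions of these gaps. Their long run average is thus at most $m/(M-1)$, its value for a Poisson input of rate $1$. Hence
\[
\Wall\ge\frac\lambda{1+\lambda}\Big(R-1-\frac m{M-1}\Big)\longrightarrow R_0-1=v+2\sqrt v .
\]
The matching upper bound is \eqref{eq:tot}.
\end{proof}

\begin{remark}
A loss of square root order already occurs with two nodes. Let $\mu_1=\mu_2=C_1=C_2=1$. Given $Q=k$ the first node is busy with probability $k/(k+1)$, so
\[
\Wtot\le\max_k\Big(\frac{Rk}{k+1}-k\Big)\le(\sqrt R-1)^2 .
\]
Consider instead admitting a customer when $Q_1=0$ and $Q_2<K$. As $\lambda\to\infty$ the law of $Q_2$ becomes uniform on $\{0,\ldots,K\}$, and the welfare tends to $(R-1)K/(K+1)-K/2$. Taking $K=\lfloor\sqrt{2R}\rfloor$ and $\lambda$ large enough gives $\Wall-\Wtot\ge(2-\sqrt2)\sqrt R-O(1)$ as $R\to\infty$.
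\end{remark}

An operator may also use information to attract more customers. If they join voluntarily and are not subsidized, the welfare of a stationary equilibrium is nonnegative, and the following bound applies.

\begin{corollary}\label{cor:throughput}
Let $\theta_e\in(0,\mu_*)$ solve $\Gamma(\theta_e)=R$, so that uninformed customers who pay no fee join at rate $\min(\lambda,\theta_e)$. Almost surely, every policy with $W\ge0$ and $A(t)/t\to\nu$ satisfies
\[
\nu\le\theta_e\Bigg(1+2\sqrt{\frac{\bar C}{\sum_jC_jn_j^2}}\,\Bigg),\qquad\text{where}\quad n_j=\frac{\theta_e}{\mu_j-\theta_e}.
\]
\end{corollary}
\begin{proof}
Suppose that $\nu=\theta_e+2\delta$ with $\delta>0$, and take $\theta=\theta_e+\delta$ in \eqref{eq:W}. By convexity $\Gamma(\theta)-R\ge\delta\,\Gamma'(\theta_e)$, so $\delta^2\,\Gamma'(\theta_e)\le\bar C\theta/\nu\le\bar C$. It remains to note that $\theta_e^2\,\Gamma'(\theta_e)=\sum_jC_jn_j^2$.
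\end{proof}

\section{More general networks}\label{sc:general}
Since Lemma \ref{lm:arbitrary} holds for arbitrary joining times, it applies to a line embedded in a larger system. Consider an open Jackson network of single server FIFO nodes, initially empty, with routing matrix $P$ of spectral radius less than one. Customers arrive from outside at node $j$ at rate $\lambda_j\ge0$, and their rewards are independent copies of a nonnegative integrable variable $R_j$. Routing decisions, like service times, are indexed by the order of service at each node. A policy may know all these variables. Its welfare is defined as in \eqref{eq:welfare}, with $R\,A(t)$ replaced by the sum of the rewards of those who have joined.

Admitting at rate $\theta_j\le\lambda_j$ the customers of stream $j$ with the highest rewards, with ties broken at random, yields the reward rate
\[
V_j(\theta_j)=\inf_{z\ge0}\big(z\,\theta_j+\lambda_j\,\E(R_j-z)^+\big).
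\]
This is what a constant fee at each entrance achieves when customers know their own reward and nothing about the state. Accordingly we now put
\[
\Wno=\sup\ \sum_j\Big(V_j(\theta_j)-\frac{C_j\gamma_j}{\mu_j-\gamma_j}\Big),\qquad \gamma=\theta\,(I-P)^{-1},
\]
where the supremum is over the vectors $\theta$ with $0\le\theta_j\le\lambda_j$ and $\gamma_j<\mu_j$ for all $j$.

Say that node $j$ \emph{follows} node $i$ if $P_{ij}=1$ and $j$ receives customers from nowhere else. This relation divides the nodes into maximal \emph{chains}, possibly of length one. Let $C_j^-=C_i$ if $j$ follows $i$, let $C_j^-=0$ if $j$ starts a chain, and put $\bar C=\sum_j(C_j-C_j^-)^+$.

\begin{theorem}\label{thm:general}
With these definitions, $\Wall\le\Wno+2\sqrt{\bar C\,\Wno}$.
\end{theorem}
\begin{proof}
Consider a policy with $W>0$. Choose $t_k$ attaining the upper limit, along which the admission rates at the entrances converge to a vector $\nu$ and the departure rates of the nodes converge to a vector $\eta$. The total reward is $O(t_k)$, so $Q(t_k)=o(t_k)$ as in Lemma \ref{lm:welfare}. The law of large numbers for the routing decisions and the service times gives $\eta=\nu+\eta P$ and $\eta_j\le\mu_j$. For $y>0$ the vector $\theta=\nu/(1+y)$ is therefore admissible, with $\gamma=\eta/(1+y)$.

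For each rational $z\ge0$, bound every admitted reward $x$ by $z+(x-z)^+$, and sum the second term over all arrivals. This shows that the reward rate of stream $j$ is at most $V_j(\nu_j)$, and the formula for $V_j$ gives $V_j(\nu_j)\le(1+y)V_j(\theta_j)$.

The rate $\eta_j$ is constant on each chain. For a run $I$ inside a chain, \eqref{eq:run} applied with the rates $\eta_j$ and $\gamma_j$ bounds the mean population of $I$ from below by
\[
(1+y)\sum_{j\in I}\frac{\gamma_j}{\mu_j-\gamma_j}-\frac1y ,
\]
and this bound is trivial if the rate is zero. Decomposing the costs on each chain as in Lemma \ref{lm:welfare}, we obtain $W\le(1+y)\Wno+\bar C/y$. Minimizing over $y$ completes the proof.
\end{proof}

With a common cost $C$, the constant $\bar C$ is $C$ times the number of chains, whatever their lengths. For instance $\bar C=C$ for a line whose last node sends customers back to the first with some probability, although customers can overtake each other there.

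\section{Conclusions}
In an exponential tandem network with waiting cost $C$, announcing the total number of customers and charging the right constant fee gives a welfare $W$ that no further information can raise above $W+2\sqrt{CW}$, and this worst case is exact. For a given welfare of uninformed customers, information is worth no more in a line of any length than it can be worth in a single $M/M/1$ queue.

Two questions remain open. We do not know whether the number of chains can be removed from Theorem \ref{thm:general} when the network has a single entrance and a common cost. Also, Lemma \ref{lm:arbitrary} does not need exponential service times, but our proof of Lemma \ref{lm:batch} does, and it would be interesting to have a bound independent of the number of nodes for other distributions.

\end{document}
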